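\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Sharp Event Counts for Degree-based Consensus Triggering with Zero or Bounded Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how seldom $m$ single integrators must be updated under the sampled Laplacian protocol, when the common triggering times may depend only on $m$ and on a bound $d$ for the in-degrees. The topology is fixed and there is no noise. For symmetric topologies, the least number of events up to time $t\ge1/d$ that keeps every state inside the range of the initial states is of order $\min\{dt,\sqrt{mdt}\}$, with absolute constants. One schedule attains this order for all such $t$ and achieves consensus on every connected graph. The lower bound comes from a sharp Markov-type inequality for polynomials that preserve symmetric stochastic matrices of order $m$, so it also covers momentum and Chebyshev filters. For the class of all directed topologies, reducible ones included, zero overshoot forces every inter-event time to be at most $1/d$. If a fixed relative overshoot $\varepsilon>0$ is tolerated, or if the topologies are balanced, the optimal order is $(dt)^{m/(m+2)}$, with constants depending on $m$ and $\varepsilon$.
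\end{abstract}

\section{Introduction}
A group of agents coupled through a graph Laplacian reaches agreement whenever the graph has a spanning tree \cite{OM,RB}. The continuous protocol also has a safety property: no agent ever leaves the interval spanned by the initial states. This matters when the states are positions, loads or probabilities.

In a digital implementation the feedback is recomputed at triggering times and held in between, and the aim of event-triggered and self-triggered control is to make these times rare \cite{NGC}. In \cite{Tab}, an event occurs when the measurement error reaches a fraction of the state norm. In \cite{DFJ}, this idea is applied to consensus on undirected graphs. In \cite{YLC}, Yi, Lu and Chen give centralized rules for asymmetric and reducible topologies. Their last rule \cite[Theorem 9]{YLC} needs no state information: if $d$ is the maximum in-degree, every period below $1/d$ yields consensus. Each update is then a stochastic matrix, so the safety property is kept, at the cost of at least $dt$ events up to time $t$. We ask how many events are really needed with so little information.

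Holding the feedback is an explicit Euler step, so the question has a numerical counterpart. For symmetric matrices, $k$ steps taken from the zeros of a Chebyshev polynomial cover a time of order $k^2/d$ and are stable in the Euclidean norm \cite{Young,AAG}. The ordering of such steps is studied in \cite{LF,AGZ}, and Chebyshev filters are used for consensus in \cite{MMS}. Euclidean stability does not keep the agents in their initial range. In \cite{MBA}, Legendre polynomials are used to obtain monotonicity for a discretized heat equation. If positivity is required for matrices of all sizes, however, $k$ stages cover a time of at most $k/d$ \cite{BC,Kra}. For a fixed size, describing the polynomials that preserve nonnegative matrices is a problem going back to Loewy and London \cite{LL}.

In this paper, we find the optimal order of the number $N(t)$ of events before time $t\ge1/d$, for schedules that must serve all graphs of a given type with $m$ agents and in-degrees at most $d$:
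\begin{center}
\begin{tabular}{l|l|l|l}
\hline
topologies & overshoot & optimal order of $N(t)$ & constants depend on\\
\hline
symmetric & none & $\min\{dt,\sqrt{mdt}\}$ & nothing\\
balanced & none & $(dt)^{m/(m+2)}$ & $m$\\
all digraphs & at most $\varepsilon>0$ & $(dt)^{m/(m+2)}$ & $m,\varepsilon$\\
all digraphs & none & $dt$ & nothing\\
\hline
\end{tabular}
\end{center}
The first row is the main result. The event rate can tend to zero while the safety property holds exactly, and for $dt\ge m$ safety costs a factor of order $\sqrt m$ over the Chebyshev count. In the second and third rows, the schedule also follows the continuous trajectory within any prescribed tolerance, uniformly in time. The last row is elementary and shows in which sense the rule of \cite{YLC} is optimal. All our schedules achieve consensus when there is a spanning tree, exponentially fast in the number of events. The results concern synchronous triggering, a fixed topology and exact measurements, and the lower bounds do not apply to rules that know the graph or observe the states.

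The use of damped Chebyshev-type blocks of steps is classical, and our lower bound for digraphs follows Szeg\H{o}'s argument for Markov's inequality at a corner \cite{Sz}. The main new steps are the proof of exact positivity, which starts from a theorem of Micchelli and Willoughby \cite{MW} (used for Markov chains in \cite{Fill}), and the matching lower bound in the symmetric case.

Section 2 collects definitions and lemmas. Section 3 constructs the schedules, and Section 4 proves their optimality. Section 5 works out examples, and Section 6 concludes.

\section{Preliminaries}
Consider $m\ge2$ agents and weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that agent $i$ hears agent $j$. The in-degree of agent $i$ is $\sum_ja_{ij}$. With the sign convention of \cite{YLC}, the Laplacian $L$ has off-diagonal entries $a_{ij}$ and satisfies $L\one=0$. The matrices $e^{tL}$ and $(I-tL)^{-1}$ are stochastic for $t\ge0$. If the graph has a spanning tree, zero is a simple eigenvalue, and $\xi$ denotes its left eigenvector with $\xi^\top\one=1$.

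\begin{definition}
$\mathcal L(m,d)$ is the set of Laplacians of order $m$ with all in-degrees at most $d$. Its subsets $\mathcal B(m,d)$ and $\mathcal S(m,d)$ consist of the balanced Laplacians ($\one^\top L=0$) and of the symmetric ones.
\end{definition}

No connectivity is required here, so smaller networks are covered by adding isolated agents. Strongly connected graphs are dense in each of the three sets. Write $\Sigma_\theta=\{-re^{\ii\varphi}:r\ge0,\ |\varphi|\le\theta\}$. We use four known results.

\begin{lemma}[Gershgorin; Dmitriev and Dynkin \cite{DD}]\label{lDD}
Every eigenvalue $\lambda$ of $L\in\mathcal L(m,d)$ satisfies $|\lambda|\le2d$ and $\lambda\in\Sigma_{\pi/2-\pi/m}$.
\end{lemma}

\begin{lemma}[matrix forest theorem \cite{CA}]\label{lforest}
For every Laplacian $L$, the polynomial $\det(sI-L)$ and all entries of the adjugate of $sI-L$ have nonnegative coefficients.
\end{lemma}

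\begin{lemma}[Micchelli and Willoughby \cite{MW}]\label{lMW}
If a symmetric matrix $W$ has nonnegative entries and eigenvalues $\lambda_1\le\dots\le\lambda_m$, then $(W-\lambda_1I)\cdots(W-\lambda_rI)$ has nonnegative entries for each $r\le m$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 5.5]{LV}}]\label{lLV}
A log-concave probability density on $\mathbb R$ with variance $\sigma^2$ is at least $1/(8\sigma)$ at its mean.
\end{lemma}

For a fixed pair of agents $i,j$, put
\begin{equation}\label{fg}
f(u)=(e^{uL})_{ij},\qquad g(y)=\big((yI-L)^{-1}\big)_{ij}=\int_0^\infty e^{-yu}f(u)\,du\quad(y>0).
\end{equation}
The function $g$ is nonincreasing, and Lemma \ref{lforest} gives
\begin{equation}\label{double}
g(y)\le\beta^mg(\beta y)\qquad(\beta\ge1).
\end{equation}

\begin{lemma}\label{lcomp}
There is $\omega=\omega(m)>0$ such that $f(8m/y)\ge\frac\omega2\,yg(y)$ for all balanced $L$ and all $y>0$. For symmetric $L$ one can take $\omega=1/m$.
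\end{lemma}
\begin{proof}
We first bound the diagonal of $e^{uL}$ from below by $\omega$. In the symmetric case the spectral theorem gives $\omega=1/m$. In the balanced case $e^{uL/m!}$ is doubly stochastic, so by Birkhoff's theorem it dominates $1/m!$ times a permutation matrix. Taking the power $m!$ gives $\omega=(m!)^{-m!}$.

Let $T=8m/y$. The semigroup property yields $f(T)\ge\omega f(u)$ for $u\le T$. Splitting the integral in (\ref{fg}) at $T$ and using (\ref{double}),
\[
g(y)\le\frac{f(T)}{\omega y}+e^{-4m}g(y/2)\le\frac{f(T)}{\omega y}+\frac{g(y)}2.\qedhere
\]
\end{proof}

\noindent{\bf Notations}: Inequalities and absolute values of matrices are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\osc x=\max_ix_i-\min_ix_i$. Positive constants $c,C$ may change from line to line. They are absolute in Sections 3.1 and 4, and may depend on $m$ in Section 3.2.

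\section{Degree-based triggering}
A schedule is an unbounded sequence $0=t_0<t_1<\cdots$. Its inter-event times, or steps, are $h_k=t_{k+1}-t_k$. The system is
\begin{equation}\label{sys}
\dot x(t)=Lx(t_k),\qquad t_k\le t<t_{k+1}.
\end{equation}
Let $N(t)$ be the number of triggering times in $[0,t)$. Then $x(t)=p_t(L)x(0)$, where
\begin{equation}\label{pt}
p_t(s)=\big(1+(t-t_k)s\big)\prod_{j<k}(1+h_js),\qquad t_k<t\le t_{k+1}.
\end{equation}
The polynomial $p_t$ has degree $N(t)$, and $p_t(0)=1$, $p_t'(0)=t$. We abbreviate (\ref{pt}) as $\prod_h(1+hs)$, counting the unfinished step as a step.

\begin{definition}
A schedule has overshoot at most $\varepsilon$ on $L$ if
\[
\min_jx_j(0)-\varepsilon\osc x(0)\le x_i(t)\le\max_jx_j(0)+\varepsilon\osc x(0)
\]
for all $x(0)$, $i$ and $t$. It has no overshoot if this holds with $\varepsilon=0$.
\end{definition}

Since $p_t(L)\one=\one$, there is no overshoot exactly when $p_t(L)\ge0$ for all $t$.

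Both kinds of topology are handled by one construction. Fix $\theta\in[0,\pi/2)$ and put
\[
\alpha=\frac{\pi}{2(\pi-\theta)}\in[\tfrac12,1),\qquad \theta'=\frac\theta6+\frac{5\pi}{12}\in(\theta,\tfrac\pi2).
\]
In the next two lemmas all constants depend only on $\theta$.

\begin{lemma}\label{lPhi}
There are $c,C,\delta>0$ and numbers $r_j\ge1$ with $cj^{1/\alpha}\le r_j\le Cj^{1/\alpha}$ such that $\Phi(s)=\prod_{j\ge1}(1+s/r_j)$ satisfies
\[
\log|\Phi(s)|\le-c\min\{|s|,1\}\qquad\text{if } s\in\Sigma_{\theta'},\ \dist(s,\Sigma_\theta)\le\delta.
\]
\end{lemma}
\begin{proof}
It is enough to arrange that
\begin{itemize}
\item[(a)] $\Phi$ is bounded within some fixed positive distance of $\Sigma_\theta$;
\item[(b)] $\sup\{|\Phi(s)|:s\in\Sigma_\theta,\ |s|\ge\rho\}<1$ for every $\rho>0$.
\end{itemize}
Indeed, $\log|\Phi(s)|=\Phi'(0)\re s+O(|s|^2)$ settles small $s\in\Sigma_{\theta'}$. By (a) and Cauchy's estimate, $\Phi'$ is bounded within a fixed distance of $\Sigma_\theta$, so (b) settles the remaining $s$ when $\delta$ is small.

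For $\theta=0$ take $\Phi(s)=\cosh\sqrt{1+s}/\cosh1$, that is, $r_j=1+(j-\frac12)^2\pi^2$. Both properties are clear.

For $\theta>0$ let $r(v)=1+(v/\Lambda)^{1/\alpha}$ and $r_j=r(j)$, with $\Lambda$ to be chosen. Take $s$ outside the interior of $\Sigma_\theta$. The function $\ell(v)=\log|1+s/r(v)|$ is at least $\log\sin\theta$. Since $|1+hs|$ is convex in $h$, $\ell$ first decreases and then increases (either part may be empty). Bound $\ell(j)$ by the integral over $[j-1,j]$ in the first part and over $[j,j+1]$ in the second. At most one unit interval is left out, so
\begin{equation}\label{Phib}
\log|\Phi(s)|\le\int_0^\infty\ell(v)\,dv-\log\sin\theta
=\frac{\pi\Lambda}{\sin\pi\alpha}\big(\re(1+s)^\alpha-1\big)-\log\sin\theta .
\end{equation}
Here we used $\int_0^\infty\log(1+z/u)\,d(u^\alpha)=\pi z^\alpha/\sin\pi\alpha$ for $z=1+s$ and $z=1$.

Let $\psi=\pi-\theta$, so that $\alpha\psi=\pi/2$. For $b>0$, the derivative of $(b+\rho e^{\ii\psi})^\alpha$ in $\rho\ge0$ has argument in $(\pi/2,\psi]$. Hence $\re(b+\rho e^{\ii\psi})^\alpha$ strictly decreases in $\rho$. With $b=2$, (\ref{Phib}) shows that $\Phi$ is bounded on the boundary of $1+\Sigma_\theta$. This sector has opening less than $\pi$ and $\Phi$ has order $\alpha<1$, so the Phragm\'en--Lindel\"of principle gives (a).

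With $b=1$ and $\Lambda$ large, (\ref{Phib}) gives $|\Phi|\le1/2$ on the boundary rays of $\Sigma_\theta$ where $|s|\ge\cos\theta$. For $s\in\Sigma_\theta$ with $0<|s|\le\cos\theta$, every factor of $\Phi$ has modulus less than one. The same principle, applied in $\Sigma_\theta\cap\{|s|\ge\cos\theta\}$, now gives (b).
\end{proof}

For $H\ge1$ define
\[
\Omega_H=\{s\in\Sigma_{\theta'}:\ |s|\le2,\ \dist(s,\Sigma_\theta)\le\delta/H\}.
\]

\begin{lemma}\label{lsched}
There are $c_0>0$ and $C_0\ge1$ such that, for each integer $K\ge1$, there is a schedule divided into consecutive levels $H=1,2,4,\dots$ with the following properties.
\begin{itemize}
\item[(i)] The steps of level $H$ lie in $[c_0,H]$, level $1$ ends by time $C_0K$, and
\[
N(t)\le C_0\big(1+\min\{t,K^{1-\alpha}t^\alpha\}\big).
\]
\item[(ii)] If $t$ lies in a level $H\ge2$, then $KH/C_0\le t\le C_0KH$ and
\begin{equation}\label{damp}
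|p_t(s)|\le(1+H|s|)^{-c_0K}\,e^{-c_0N(t)|s|},\qquad s\in\Omega_H.
\end{equation}
\item[(iii)] If the graph has a spanning tree and the spectrum of $L$ lies in $\Sigma_\theta\cap\{|s|\le1\}$, then $x(t)\to(\xi^\top x(0))\one$ exponentially in $N(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $h_*=\frac14\cos\theta'$. The block of level $H$ consists of those numbers $H/r_j$ that are at least $h_*$, together with $\lceil C'H^\alpha\rceil$ copies of $h_*$, arranged in increasing order. Here $C'\ge1$ is a large constant. The block has between $H^\alpha$ and $CH^\alpha$ steps, and its duration lies between $cH$ and $CH$. Level $H$ consists of $K$ repetitions of this block. Summing geometric series gives (i), the bounds on $t$ in (ii), and $cKH^\alpha\le N(t)\le CKH^\alpha$ in levels $H\ge2$.

Let $B_H(s)$ be the product of $1+hs$ over the block, and let $s\in\Omega_H$. The omitted numbers $h=H/r_j$ have sum at most $CH^\alpha$, and each satisfies $\log|1+hs|\ge-2h|s|$. Also $\log|1+h_*s|\le-\frac12h_*|s|\cos\theta'$. For $C'$ large, Lemma \ref{lPhi} therefore gives
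\begin{equation}\label{block}
\log|B_H(s)|\le\log|\Phi(Hs)|-H^\alpha|s|\le-c\min\{H|s|,1\}-H^\alpha|s|.
\end{equation}
For $s\ne0$ we have $|1+hs|\le1$ exactly when $h\le-2\re s/|s|^2$. Thus the moduli of the partial products of a block first decrease and then increase, and by (\ref{block}) they never exceed one. By convexity in the last step, this also holds between triggering times. So the current level contributes a factor of modulus at most one to $p_t(s)$.

For the completed levels $H'=1,\dots,H/2$, apply (\ref{block}) on $\Omega_{H'}\supset\Omega_H$. Since $\min\{v,1\}\ge\log(1+2v)-\log(1+v)$ and $\log(1+|s|)\le2\min\{|s|,1\}$, we have $\sum_{H'}\min\{H'|s|,1\}\ge\frac13\log(1+H|s|)$. The last term of (\ref{block}) at level $H/2$ supplies the exponential factor. This proves (\ref{damp}).

Finally, let $\lambda\ne0$ be an eigenvalue as in (iii). For large $H$, $\Omega_H$ contains the disc of radius $\delta/H$ about $\lambda$. By Cauchy's estimate, $p_t$ and its first $m$ derivatives at $\lambda$ are $O(H^me^{-c_0N(t)|\lambda|/2})$. Since $H\le CN(t)^{1/\alpha}$ and $p_t(0)=1$, the Jordan form of $L$ gives (iii).
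\end{proof}

\subsection{Symmetric topology}
Rescale time so that $d=1/2$, and use the schedule of Lemma \ref{lsched} with $\theta=0$ and $\alpha=1/2$. Let $L\in\mathcal S(m,1/2)$ have eigenvalues $-\mu_l$, where $1\ge\mu_1\ge\dots\ge\mu_m=0$. Put $\chi_0=1$ and $\chi_r(s)=\prod_{l\le r}(s+\mu_l)$. Fix $i,j$ and let $z_r=(\chi_{r-1}(L))_{ij}$. Lemma \ref{lMW}, applied to $I+L$, gives $z_r\ge0$. By Newton's interpolation formula,
\begin{equation}\label{newton}
(p_t(L))_{ij}=\sum_{r=1}^mz_rD_r,\qquad g(y)=\sum_{r=1}^m\frac{z_r}{\chi_r(y)},\qquad f(u)=\sum_{r=1}^mz_rE_r(u).
\end{equation}
Here $E_r$ is the convolution of $e^{-\mu_1u},\dots,e^{-\mu_ru}$ on $[0,\infty)$, and
\[
D_r=\frac1{2\pi\ii}\oint\frac{p_t(s)}{\chi_r(s)}\,ds
\]
is the divided difference of $p_t$ at $-\mu_1,\dots,-\mu_r$. Some $D_r$ may be negative. We show that the terms with small $\mu_r$ carry a share $e^{-O(m)}$ of $g$, and then that they outweigh all negative terms.

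\begin{lemma}\label{lslow}
For every $y>0$,
\[
S:=\sum_{r:\,\mu_r\le y}\frac{z_r}{\chi_r(y)}\ge\frac{e^{-8m}}{8m}\,g(y).
\]
\end{lemma}
\begin{proof}
For real $s>-\mu_r$, the function $e^{-su}E_r(u)$ is the convolution of the functions $e^{-(s+\mu_l)u}$. Bounding the last of them by one gives $E_r(u)\le e^{su}(s+\mu_r)/\chi_r(s)$. Let $T=8m/y$. If $\mu_r\le y$, take $s=y$ to get $E_r(T)\le2ye^{8m}/\chi_r(y)$. If $\mu_r>y$, take $s=-\mu_r/2$. Then $\chi_r(s)\ge4^{-m}\chi_r(y)$, and
\[
E_r(T)\le\frac y2\,\frac{4^me^{-4m}}{\chi_r(y)}\le\frac{y}{4m\chi_r(y)}.
\]
Lemma \ref{lcomp} and (\ref{newton}) now give $\frac{yg(y)}{2m}\le f(T)\le2ye^{8m}S+\frac{yg(y)}{4m}$.
\end{proof}

\begin{lemma}\label{lD}
There is an absolute constant $C_1$ with the following property. If $K\ge C_1m$, $t$ lies in a level $H\ge2$, and $y=m/t$, then
\[
t\chi_r(y)D_r\ge-e^{-20m}\ \text{ for all } r,\qquad t\chi_r(y)D_r\ge\frac{e^{-3m}}{40}\ \text{ if }\mu_r\le y.
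\]
\end{lemma}
\begin{proof}
We choose three absolute constants in this order: a small $a\le\min\{\delta,1/64\}$, then $b\le a/10$ with
\begin{equation}\label{bchoice}
0<2C_0b\le\tfrac14c_0\log(1+a/2),
\end{equation}
and then a large $C_1$. In particular we may assume $2y\le b/H$ and $c_0K\ge2m+4$.

(1) \emph{A remainder estimate.} Let $\Gamma\subset\Omega_H$ be a union of at most four line segments on which $|s|\ge\vartheta/H$ and $|s+\mu_l|\ge b/(2H)$ for all $l\le r$. Let $s_0>-\mu_r$ be real with $|s_0|\le a/H$. On $\Gamma$,
\[
\frac{s_0+\mu_l}{|s+\mu_l|}\le1+\frac{|s-s_0|}{|s+\mu_l|}\le\frac3b(1+H|s|).
\]
Also $\int_\Gamma(1+H|s|)^{-2}|ds|\le8/H$ and $t\le C_0KH$. Hence (\ref{damp}) gives
\begin{equation}\label{rem}
\frac{t\chi_r(s_0)}{2\pi}\int_\Gamma\Big|\frac{p_t(s)}{\chi_r(s)}\Big|\,|ds|\le2C_0K(3/b)^m(1+\vartheta)^{-c_0K/2}.
\end{equation}

(2) \emph{The case $\mu_r>b/H$.} Integrate over the boundary of the rectangle $-3/2\le\re s\le-b/(2H)$, $|\im s|\le b/(2H)$. Estimate (\ref{rem}) applies with $\vartheta=b/2$ and $s_0=y$. For $C_1$ large it gives $t\chi_r(y)|D_r|\le e^{-20m}$.

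(3) \emph{The case $\mu_r\le b/H$: a saddle point.} For real $|s|\le a/H$, the quantity $p_t'(s)/p_t(s)=\sum_hh/(1+hs)$ lies in $(t/2,2t)$. The sum $\sum_{l\le r}1/(s+\mu_l)$ tends to infinity as $s\downarrow-\mu_r$ and is at most $t/2$ at $s=-\mu_r+2y$. So the two have a common value $\tau\in(t/2,2t)$ at some $s_0\in(-\mu_r,-\mu_r+2y)$, and $|s_0|\le b/H$. Put
\[
v_l=\frac1{s_0+\mu_l},\qquad\tilde h=\frac h{1+hs_0}\le2H,\qquad\sigma^2=\sum_{l\le r}v_l^2,\qquad V=\frac{p_t(s_0)}{\chi_r(s_0)}>0.
\]
Since $\sum_lv_l=\sum_h\tilde h=\tau$,
\[
\frac{p_t(s_0+w)}{\chi_r(s_0+w)}=V\,U(w)Q(w),\qquad U(w)=\prod_{l\le r}\frac{e^{v_lw}}{1+v_lw},\qquad Q(w)=\prod_h(1+\tilde hw)e^{-\tilde hw}.
\]

Consider the wedge $w=ue^{\pm2\pi\ii/3}$, $u\ge0$, oriented upwards. On it $|U(w)|=e^{-\phi(u)}$, where $\phi(u)=\sum_l\phi_0(v_lu)$ and $\phi_0(v)=\frac v2+\frac12\log(1-v+v^2)$. We have
\[
\phi_0'(v)=\frac{v+v^2}{2(1-v+v^2)}\ge\frac v{2(1+v)},\qquad\text{so}\quad\phi_0(v)\ge\frac{v^2}{4(1+v)}.
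\]
Using first $v_l\le\sigma$ and then the Cauchy--Schwarz inequality, we get
\begin{equation}\label{phi}
\phi(u)\ge\frac{\sigma^2u^2}{4(1+\sigma u)},\qquad\phi(u)\ge\frac{\tau^2u^2}{4(m+\tau u)}.
\end{equation}
The first bound gives $\int_0^\infty e^{-\phi(u)/2}du\le C/\sigma$.

By Laplace inversion, the integral of $U/(2\pi\ii)$ over the whole wedge is the density at $\tau$ of a sum of independent exponential variables with means $v_l$. This density is log-concave with mean $\tau$ and variance $\sigma^2$. By Lemma \ref{lLV} the integral is at least $1/(8\sigma)$.

Note that $Hm/\tau\le2Hy\le a$. For $u\le a/H$, the second bound in (\ref{phi}) therefore gives
\[
|\log Q(w)|\le\sum_h\tilde h^2u^2\le2H\tau u^2\le8\Big(\frac{Hm}\tau+Hu\Big)\phi(u)\le16a\,\phi(u).
\]
As $16a\le1/4$, it follows that $|U(Q-1)|\le16a\phi e^{-3\phi/4}\le32ae^{-\phi/2}$ there. For $u\ge a/H$ we have $\phi(u)\ge\tau a/(8H)\ge aK/(16C_0)$, so this part of the wedge contributes at most $Ce^{-caK}/\sigma$ to the integral of $U$. For $a$ small and $C_1$ large, we conclude from $\sigma\le\tau\le2t$ that
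\begin{equation}\label{main}
\frac1{2\pi\ii}\int_{u\le a/H}V\,U(w)Q(w)\,dw\ge\frac V{10\sigma}\ge\frac V{20t}.
\end{equation}
The integral is real by symmetry.

(4) \emph{Closing the contour.} From the points $s_0+(a/H)e^{\pm2\pi\ii/3}$ continue horizontally to $\re s=-3/2$, and close vertically. These three segments have $\re s\le-0.4a/H$ and $|\im s|\le0.87a/H$, so they lie in $\Omega_H$, because $\theta'=5\pi/12$. Estimate (\ref{rem}) applies to them with $\vartheta=a/2$. By (\ref{bchoice}),
\[
p_t(s_0)\ge e^{-2t|s_0|}\ge e^{-2C_0Kb}\ge(1+a/2)^{-c_0K/4}.
\]
Hence, for $C_1$ large, the segments contribute at most $V/(40t)$ in modulus. With (\ref{main}) this gives $D_r\ge V/(40t)>0$.

If moreover $\mu_r\le y$, then $-y<s_0<2y$. Thus $p_t(s_0)\ge e^{-2m}$ and $\chi_r(s_0)\le2^m\chi_r(y)$, so $V\ge e^{-3m}/\chi_r(y)$.
\end{proof}

These two lemmas give the main result.

\begin{theorem}\label{tsym}
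There is an absolute constant $C$ such that, for all $m\ge2$ and $d>0$, there is a schedule depending only on $m$ and $d$ with inter-event times at least $1/(Cd)$ and
\[
N(t)\le C\big(1+\min\{dt,\sqrt{mdt}\}\big),\qquad t\ge0,
\]
that has no overshoot on any $L\in\mathcal S(m,d)$. If the graph is connected, system (\ref{sys}) converges to the average of the initial states, exponentially in $N(t)$.
\end{theorem}
\begin{proof}
Take $K=\lceil C_1m\rceil$, and divide all steps by $2d$ to return to the original time scale. Lemma \ref{lsched} gives everything except $p_t(L)\ge0$, which we check for $d=1/2$. In level $1$ each factor $I+hL$ is stochastic, since $h\le1$. In later levels, (\ref{newton}) and Lemmas \ref{lslow} and \ref{lD} give
\[
t\,(p_t(L))_{ij}\ge\Big(\frac{e^{-11m}}{320m}-e^{-20m}\Big)g(m/t)\ge0.\qedhere
\]
\end{proof}

The saving also shows in the number of events needed for a given accuracy.

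\begin{corollary}\label{cacc}
Let $L\in\mathcal S(m,d)$ be connected, and let $\kappa$ be the ratio of $d$ to the least positive eigenvalue of $-L$. Let $\bar x$ be the initial average and $e^{-m}\le\eta\le1/2$. Under the schedule of Theorem \ref{tsym}, which does not depend on $\kappa$ or $\eta$, we have $\|x(t)-\bar x\one\|\le\eta\|x(0)-\bar x\one\|$ at all times after the first
\[
C\big(m+\sqrt{m\kappa\log(1/\eta)}\big)
\]
events.
\end{corollary}
\begin{proof}
For $d=1/2$, (\ref{damp}) bounds the reduction factor in level $H\ge2$ by $(1+H/(2\kappa))^{-c_0K}$. Since $c_0K\ge2m\ge2\log(1/\eta)$, this is at most $\eta$ once $H\ge4\kappa\log(1/\eta)/(c_0K)$. Level $H$ is reached after at most $CK\sqrt H$ events.
\end{proof}

\subsection{Asymmetric and reducible topology}
Now let $L\in\mathcal L(m,1/2)$ be arbitrary. Use the schedule of Lemma \ref{lsched} with $\theta=\pi/2-\pi/m$, for which
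\[
\alpha=\frac m{m+2}.
\]
The eigenvectors of $L$ may be arbitrarily ill conditioned, so we work with an entrywise estimate. It needs no decomposition into strongly connected components.

\begin{lemma}\label{ltrack}
For every $\varepsilon'>0$ there is $K=K(m,\varepsilon')$ such that, for all $L\in\mathcal L(m,1/2)$ and all $t$ in levels $H\ge2$,
\[
|p_t(L)-e^{tL}|\le\varepsilon'(I-tL)^{-1}.
\]
\end{lemma}
\begin{proof}
Let $\psi(r)=\min\{\delta,\theta'-\theta\}/(1+Hr)$. Let $\Gamma$ consist of the two curves $-re^{\pm\ii(\theta+\psi(r))}$, $1/t\le r\le2$, the arc of $|s|=1/t$ joining them through the positive axis, and the arc of $|s|=2$ joining them through the negative axis. The curves and the outer arc lie in $\Omega_H$, and $|ds|\le C\,dr$ on the curves.

By Lemma \ref{lDD}, $\Gamma$ encloses the spectrum of $L$, and $|s-\lambda|\ge c|s|/(1+H|s|)$ for $s\in\Gamma$ and each eigenvalue $\lambda$. Lemma \ref{lforest} and $|s|\ge1/t$ give
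\[
|(sI-L)^{-1}|\le\prod_\lambda\frac{\big||s|-\lambda\big|}{|s-\lambda|}\,(|s|I-L)^{-1}\le C(1+H|s|)^m\,t\,(I-tL)^{-1}.
\]
By Cauchy's formula it remains to show that
\[
t\int_\Gamma|p_t(s)-e^{ts}|\,(1+H|s|)^m\,|ds|\longrightarrow0\qquad(K\to\infty),
\]
uniformly in $t$.

Where $|s|\le K^{1/4}/t$, we have $H|s|\le CK^{-3/4}$ and $\re(ts)\le1$. Moreover $|\log p_t(s)-ts|\le Ht|s|^2\le CK^{-1/2}$. This part has length at most $CK^{1/4}/t$, so it contributes at most $CK^{-1/4}$.

On the rest of $\Gamma$, both $|p_t(s)|$ and $|e^{ts}|$ are at most $(1+H|s|)^{-cK}$, and $H|s|\ge cK^{-3/4}$. Since $t\int_\Gamma(1+H|s|)^{-2}|ds|\le CK$, this part contributes at most $CK(1+cK^{-3/4})^{m+2-cK}$, which tends to zero.
\end{proof}

\begin{theorem}\label{tdir}
Let $m\ge2$, $d>0$ and $0<\varepsilon<1$. There is a schedule depending only on $m,d,\varepsilon$, with inter-event times bounded away from zero and
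\[
N(t)\le C(m,\varepsilon)\,(1+dt)^{m/(m+2)},\qquad t\ge0,
\]
such that the following hold for every $L\in\mathcal L(m,d)$.
\begin{itemize}
\item[(a)] $\|x(t)-e^{tL}x(0)\|_\infty\le\varepsilon\osc x(0)$ for all $t\ge0$. In particular, the overshoot is at most $\varepsilon$.
\item[(b)] If $L$ is balanced, there is no overshoot.
\item[(c)] If the graph has a spanning tree, then $x(t)\to(\xi^\top x(0))\one$ exponentially in $N(t)$.
\end{itemize}
\end{theorem}
\begin{proof}
For balanced $L$, Lemma \ref{lcomp} with $y=8m/t$ and (\ref{double}) give
\begin{equation}\label{bal}
e^{tL}\ge\omega'(I-tL)^{-1},\qquad\omega'=\tfrac\omega2(8m)^{1-m}.
\end{equation}
Take $K$ from Lemma \ref{ltrack} with $\varepsilon'=\min\{\varepsilon,\omega'\}$. Rescale time so that the degree bound becomes $\varepsilon/(4C_0K)\le1/2$. The event count, the lower bound on the steps and (c) follow from Lemmas \ref{lDD} and \ref{lsched}.

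In level $1$, $p_t(L)$ is a product of stochastic matrices. Both $p_t(L)$ and $e^{tL}$ are then within $t\|L\|_\infty\le\varepsilon/2$ of $I$. In later levels, Lemma \ref{ltrack} gives $\|p_t(L)-e^{tL}\|_\infty\le\varepsilon$. Since $p_t(L)-e^{tL}$ annihilates $\one$, (a) follows. For balanced $L$, Lemma \ref{ltrack} and (\ref{bal}) give $p_t(L)\ge0$ in later levels too, which is (b).
\end{proof}

\begin{remark}
Only the products that start at time $0$ are controlled. A single long step is far from stochastic, and an error injected in the middle of a block can be strongly amplified. Theorems \ref{tsym} and \ref{tdir} make no claim about noise or rounding.
\end{remark}

\section{Optimality of the event counts}
This section proves matching lower bounds. By density and continuity, a bound on the overshoot that holds for the strongly connected graphs of a class holds for the whole class. We may therefore test with disconnected graphs.

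\subsection{Symmetric topology}
We allow more than the polynomials (\ref{pt}). Let $p$ be any real polynomial of degree at most $k$, $k\ge1$, such that
\begin{equation}\label{hyp}
p(0)=1,\qquad p(L)\ge0\quad\text{for all } L\in\mathcal S(m,d).
\end{equation}
Put $M(\rho)=\max_{|s|\le\rho}|p(s)|$ and $u(\rho)=\log M(\rho)\ge0$. A single edge of weight $w\le d$ has the eigenvalue $-2w$, and $p(L)$ is stochastic. Hence $|p|\le1$ on $[-2d,0]$. This has two consequences:
\begin{equation}\label{bern}
u(\rho)\le k\sqrt{2\rho/d}\quad(\rho>0),\qquad u(\rho')\le\frac4\pi\sqrt{\rho'/\rho}\;u(\rho)\quad(0<\rho'\le\rho\le2d).
\end{equation}
The first is Bernstein's bound $u(\rho)\le k\operatorname{arccosh}(1+\rho/d)$. For the second, compare $\log|p|$ with $u(\rho)\frac4\pi\re\arctan\sqrt{s/\rho}$ in the disc $|s|<\rho$ slit along the negative axis. This harmonic function is $0$ on the slit and $u(\rho)$ on the circle.

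Positivity on chains of cliques gives much more: it makes $p$ small on the imaginary axis.

\begin{lemma}\label{lchain}
Let $\nu\ge4$ be an integer and $y>0$. If $\nu y\le d$ and $M(6\nu y)\le2^{m/\nu^4}$, then $|p(\ii y)|\le99\,M(2y/\nu)$.
\end{lemma}
\begin{proof}
Put $q=\nu^4$ and $\mu=\nu y$. Let $L_0=-\mu(I-\one\one^\top/q)$ be the Laplacian of a clique on $q$ vertices. Its degrees are less than $d$. Mark its first vertex, and let
\[
G(s)=e_1^\top(sI-L_0)^{-1}e_1=\frac{s+\mu/q}{s(s+\mu)},\qquad a_r=\frac1{2\pi\ii}\oint p(s)G(s)^r\,ds,
\]
the integral being over a large circle.

Suppose $1\le r\le m/q$. Take $r$ copies of the clique and join consecutive marked vertices by edges of small weight $w$. Leave the other agents isolated. The resolvent entry between the first and last marked vertices is $w^{r-1}G(s)^r+O(w^r)$. So the corresponding entry of $p(L)$ is $w^{r-1}a_r+O(w^r)$, and (\ref{hyp}) gives
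\[
a_r\ge0\qquad(1\le r\le m/q).
\]

Now consider the polynomial $F(z)=e_1^\top p(L_0+ze_1e_1^\top)e_1$. By the Sherman--Morrison formula,
\begin{equation}\label{F}
F(z)=\sum_{r\ge1}a_rz^{r-1}=\frac1{2\pi\ii}\oint\frac{p(s)(s+\mu/q)}{s^2+(\mu-z)s-z\mu/q}\,ds.
\end{equation}
For $|z|\le4\mu$, the matrix $L_0+ze_1e_1^\top$ has norm at most $5\mu$, so Cauchy's formula on $|s|=6\mu$ gives $|F(z)|\le6M(6\mu)$. Hence $|a_r|\le6M(6\mu)(4\mu)^{1-r}$. For $|z|\le2\mu$ we get
\begin{equation}\label{Fabs}
|F(z)|\le F(|z|)+2\sum_{r>m/q}|a_r||z|^{r-1}\le F(|z|)+48.
\end{equation}

Choose $z=\ii y(\ii y+\mu)/(\ii y+\mu/q)$, so that $\ii y$ is a root of the denominator in (\ref{F}). Then $|z|\le\mu+y/(2\nu)\le2\mu$. The other root $s_2$ satisfies $|s_2|=|z|\mu/(qy)\le2y/\nu^2$. Taking residues,
\[
F(z)=(1-\zeta)p(\ii y)+\zeta p(s_2),\qquad\zeta=\frac{s_2+\mu/q}{s_2-\ii y},\qquad|\zeta|\le\frac12.
\]
On the other hand, $L_0+|z|e_1e_1^\top$ is real symmetric with spectrum in $[-\mu,s_+]$, where $s_+$ is the positive root of $s^2=(|z|-\mu)s+|z|\mu/q$. Thus
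\[
s_+\le\frac y{2\nu}+\sqrt{\frac{|z|\mu}q}\le\frac{2y}\nu.
\]
Since $|p|\le1$ on $[-\mu,0]$, we have $F(|z|)\le M(2y/\nu)$. With (\ref{Fabs}),
\[
|p(\ii y)|\le2|F(z)|+|p(s_2)|\le3M(2y/\nu)+96\le99\,M(2y/\nu).\qedhere
\]
\end{proof}

\begin{theorem}\label{tmarkov}
There is an absolute constant $C$ such that every real polynomial $p$ of degree at most $k$ satisfying (\ref{hyp}) obeys
\begin{equation}\label{markov}
|1-p(-\lambda)|\le C\Big(k+\frac{k^2}m\Big)\frac\lambda d,\qquad0\le\lambda\le2d.
\end{equation}
Consequently, every schedule with no overshoot on all connected graphs in $\mathcal S(m,d)$ has
\[
N(t)\ge c\min\{dt,\sqrt{mdt}\},\qquad t>0,
\]
with an absolute constant $c>0$.
\end{theorem}
\begin{proof}
Let $n=\min\{k,m\}$ and $X=dn^2/k^2\le d$. By (\ref{bern}), $u(\rho)\le n\sqrt{2\rho/X}$. Let $\beta=1/18$ and $Y=\gamma X$, where $\gamma>0$ is a small absolute constant.

For $0<y\le Y$ take $\nu=\lfloor(X/(25y))^{1/9}\rfloor$, which is at least $4$ for small $\gamma$. Then $\nu y\le d$ and
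\[
u(6\nu y)\le m\sqrt{12\nu y/X}\le\sqrt{12/25}\;m\nu^{-4}\le(\log2)\,m\nu^{-4}.
\]
So Lemma \ref{lchain} applies. With the second part of (\ref{bern}), it gives
\[
\log|p(\pm\ii y)|\le5+u(2y/\nu)\le5+\gamma'(y/Y)^\beta u(y),\qquad\gamma'=C\gamma^\beta\le\tfrac12.
\]
Let $A\ge0$ be the least number such that $u(\rho)\le10+A\rho$ on $[0,Y]$. It is finite because $u(0)=0$. Then
\begin{equation}\label{axis}
\log|p(\pm\ii y)|\le10+\gamma'Ay(y/Y)^\beta,\qquad0\le y\le Y.
\end{equation}

On the half-disc $\re s\ge0$, $|s|\le Y$, consider the harmonic function
\[
v(s)=2\re s-Y^{-\beta}\re s^{1+\beta}.
\]
It satisfies $v(\pm\ii y)=\sin(\pi\beta/2)\,y(y/Y)^\beta$, $v\ge cY$ on the arc, and $v(s)\le3|s|$. By (\ref{axis}) and the maximum principle, both $\log|p(s)|$ and $\log|p(-s)|$ are at most $10+C(\gamma'A+u(Y)/Y)v(s)$ on the half-disc, with $C$ independent of $\gamma$. The minimality of $A$ gives
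\[
A\le3C\big(\gamma'A+u(Y)/Y\big).
\]
Fix $\gamma$ so small that $3C\gamma'\le1/2$. Then $A\le6Cu(Y)/Y$, and $u(Y)\le n\sqrt{2\gamma}$. Hence $M(Y/n)$ is bounded by an absolute constant.

Schwarz's lemma now gives $|p(s)-1|\le Cn|s|/Y$ for $|s|\le Y/n$. For the remaining $s\in[-2d,0]$ the same bound follows from $|p-1|\le2$. Since $n/X=\max\{k,k^2/m\}/d$, this proves (\ref{markov}).

For a schedule, apply (\ref{markov}) to $p_t$ and let $\lambda\to0$. We obtain $dt\le C(N(t)+N(t)^2/m)$, which is the second claim.
\end{proof}

\begin{remark}
Write $W=I+L/d$. Among the real polynomials $P$ of degree at most $k$ that map the symmetric stochastic matrices of order $m$ into themselves, Theorems \ref{tsym} and \ref{tmarkov} show that the largest value of $P'(1)$ is $k+k^2/m$ up to absolute factors. This interpolates between Markov's bound $k^2$ and the bound $k$ for polynomials with nonnegative coefficients. So a filter $p(L)$ with graph-independent coefficients, whatever memory it uses, gains at most a constant factor in $p'(0)$ over the choice of triggering times alone, if it must avoid overshoot on $\mathcal S(m,d)$.
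\end{remark}

\begin{remark}
The restriction to schedules that serve a whole class is necessary. If the spectrum of a connected symmetric graph is known, the steps $1/\mu_1,\dots,1/\mu_{m-1}$ reach exact consensus, and by Lemma \ref{lMW} they cause no overshoot.
\end{remark}

\subsection{Asymmetric and reducible topology}
For directed graphs the obstruction is already visible in the spectra of circulant matrices.

\begin{theorem}\label{tlow}
Let $m\ge2$, $d>0$ and $\varepsilon\ge0$.
\begin{itemize}
\item[(a)] If a schedule has overshoot at most $\varepsilon$ on all strongly connected graphs in $\mathcal B(m,d)$, then
\[
N(t)\ge\Big(\frac{dt}{22(1+2\varepsilon)}\Big)^{m/(m+2)},\qquad t>0.
\]
\item[(b)] A schedule has no overshoot on all graphs in $\mathcal L(m,d)$ with a spanning tree if and only if all its inter-event times are at most $1/d$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The hypothesis gives $\|p_t(L)\|_\infty\le1+2\varepsilon$ on $\mathcal B(m,d)$. Let $\Pi$ be the convex hull of the $m$th roots of unity. Every $z\in\Pi$ is an eigenvalue of a circulant stochastic matrix $W$, and $d(W-I)\in\mathcal B(m,d)$. Hence $|p_t(d(z-1))|\le1+2\varepsilon$ on $\Pi$.

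The Schwarz--Christoffel map $\Psi$ from $|w|>1$ onto the exterior of $\Pi$ satisfies $\Psi(1)=1$ and $\Psi'(w)=c_\Pi(1-w^{-m})^{2/m}$, where $c_\Pi$ is the logarithmic capacity of $\Pi$. We have $c_\Pi\ge1/2$, since $\Pi=[-1,1]$ for $m=2$ and $\Pi$ contains a disc of radius $1/2$ otherwise.

Let $k=N(t)$. For $1\le w\le2$ we have $1-w^{-m}\ge(w-1)/2$, so $\Psi(1+1/k)-1\ge k^{-1-2/m}/8$. The maximum principle gives $|p_t(d(\Psi(w)-1))|\le(1+2\varepsilon)|w|^k$ for $|w|\ge1$. Since $p_t(s)\ge ts$ for $s\ge0$, the choice $w=1+1/k$ yields $dt\le8e(1+2\varepsilon)k^{1+2/m}$.

(b) If all steps are at most $1/d$, every factor $I+hL$ is stochastic. Otherwise let $h_k$ be the first step above $1/d$. Take the graph with the single link $a_{12}=w\in(1/h_k,d)$. At $t=t_{k+1}$ we have $(p_t(L))_{11}=p_t(-w)<0$. This persists when small weights are added to make the graph strongly connected.
\end{proof}

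\begin{remark}
The constant in (a) does not depend on $m$. If $dt\ge1$ and $m\ge\log(dt)$, the bound is at least $c\,dt/(1+2\varepsilon)$. So on the class of large directed networks, the periodic rule of \cite{YLC} is optimal up to a constant factor for an exponentially long time, even when bounded overshoot is accepted.
\end{remark}

\section{Examples}
The following examples are worked out analytically.

\noindent{\bf Firstly}, two steps already show how a finite number of agents permits a step above $1/d$. Let $d=1$, $m\ge3$, $L\in\mathcal S(m,1)$ and $W=I+L$. A step $1/2$ followed by a step $h$ gives
\[
(I+hL)(I+\tfrac12L)=\tfrac12\big[(1-h)I+W+hW^2\big].
\]
Only diagonal entries can be negative, and $(W^2)_{ii}=\sum_jW_{ij}^2\ge1/m$. So there is no overshoot for $h\le m/(m-1)$. On the complete graph with weights $1/(m-1)$, overshoot occurs once $h>(m-1)/(m-2)$. The gain over $h=1$ is of order $1/m$, in line with the term $k^2/m$ in (\ref{markov}).

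\medskip
\noindent{\bf Secondly}, take the undirected path on $m$ agents with unit weights. Here $d=2$ and $\kappa$ is of order $m^2$. To halve the Euclidean disagreement for all initial states, the periodic rule needs order $m^2$ events, and Corollary \ref{cacc} needs $O(m^{3/2})$. By (\ref{markov}), every filter without overshoot on $\mathcal S(m,2)$ needs order $m^{3/2}$ rounds for this task. A Chebyshev filter needs only $O(m)$, so for large $m$ it must overshoot on some graph of that class.

\medskip
\noindent{\bf Finally}, consider the two networks simulated in \cite{YLC}. The first is strongly connected with $m=4$ and $d=9$. The second is reducible with $m=7$ and $d=14$. By Theorem \ref{tdir}, their continuous trajectories can be followed within any fixed tolerance using $O(t^{2/3})$ and $O(t^{7/9})$ events, respectively, without knowing the links. Our constants are large, so this is a statement about long horizons and not about the short ones simulated there.

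\section{Conclusion}
We have determined the optimal order of the number of synchronous events for schedules that know only the number of agents and a bound on the in-degrees. On symmetric topologies, zero overshoot requires and permits order $\min\{dt,\sqrt{mdt}\}$ events up to time $t\ge1/d$. On directed topologies with $m$ fixed, the order is $(dt)^{m/(m+2)}$, with zero overshoot in the balanced case and any prescribed positive overshoot in general. The constant event rate of the periodic rule is unavoidable when zero overshoot is demanded on all directed graphs.

Several questions remain open. We do not know the best dependence on $m$ of the constant in Theorem \ref{tdir}, nor the exact trade-off between $m$ and a small positive overshoot on symmetric graphs. It would also be useful to know whether the steps can be reordered, as in \cite{LF,AGZ}, to limit the amplification of errors while keeping exact positivity.

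\end{document}
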